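\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\toD}{\overset{D}{\longrightarrow}}

\title{The Exact Order of the Error of the GMM Kernel Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Li and Zhang gave sufficient conditions for the generalized min-max (GMM) similarity of two
elliptically distributed data vectors to converge to its limit. We determine, up to constants, the
largest error in the whole GMM kernel matrix of any number of vectors, at every sample size and with no
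moment assumption. Under a mild nondegeneracy condition, the error has order $\min\{1,\gamma\lambda_n\}$,
where $\gamma$ is the Gaussian width of the correlation matrix and $\lambda_n$ is the ratio of the
$\ell_2$ norm to the $\ell_1$ norm of the radial variables. The lower bound holds for each individual
scatter matrix and each radial law. As consequences we obtain necessary and sufficient conditions for
uniform consistency, in probability and almost surely. We also characterize asymptotic normality for a
pair of vectors. For $m$ uncorrelated vectors of length $n$ from the $t$-distribution with $\nu>2$ degrees
of freedom, GMM is uniformly consistent exactly when $\log m=o(n)$, while the cosine is uniformly
consistent exactly when $\log m=o(n^{1-2/\nu})$. For Cauchy data the threshold for GMM is
$\log m=o(\log^2 n)$.
\end{abstract}

\section{Introduction}

A kernel method or a near neighbor search works with the similarities among many data vectors at once.
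For $x,y\in\R^n$ the default choice is the cosine, $Cos(x,y)=\ip{x}{y}/(\|x\|_2\|y\|_2)$, which a few large
coordinates can dominate. A more robust choice is the generalized min-max kernel~\cite{Li16},
\begin{align}\label{eq:gmm}
g_n(x,y)=\frac{\sum_{i=1}^n[\min(x_{i+},y_{i+})+\min(x_{i-},y_{i-})]}
{\sum_{i=1}^n[\max(x_{i+},y_{i+})+\max(x_{i-},y_{i-})]}
=\frac{\|x\|_1+\|y\|_1-\|x-y\|_1}{\|x\|_1+\|y\|_1+\|x-y\|_1},
\end{align}
where $x_{i\pm}=\max(\pm x_i,0)$. The second form is the familiar $\ell_1$ expression for a weighted Jaccard
index. It follows from $|x_{i+}-y_{i+}|+|x_{i-}-y_{i-}|=|x_i-y_i|$.

Li and Zhang~\cite{LZ} studied one pair of vectors whose coordinates $(x_i,y_i)$ are iid and elliptical
with radial variable $T$. Their main theorem says that $g_n$ tends to an explicit limit almost surely if
$\E T<\infty$, and in probability if
\begin{align}\label{eq:LZ}
\lim_{t\to\infty}\frac{t\,\P(T>t)}{\E\min(T,t)}=0 .
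\end{align}
They also proved asymptotic normality when $T^2$ is integrable or satisfies (\ref{eq:LZ}). Their results do
not say whether the conditions are needed, how large the error is under heavier tails, or how many vectors
can be compared simultaneously. We answer these questions with one two-sided inequality,
Theorem~\ref{thm:rate}.

Two other lines of work are close to ours. By (\ref{eq:gmm}), the problem concerns a random embedding of
Euclidean space into $\ell_1^n$. For Gaussian data, upper bounds on the distortion in terms of Gaussian width
are due to Schechtman~\cite{Sch} and to Plan and Vershynin~\cite[Lemma 2.1]{PV}, and our upper bound is a
weighted version of the latter argument. Next, for a fixed pair of vectors, $g_n$ is a ratio of randomly
weighted averages of the kind studied in~\cite{Breiman,MZ,KM}. In that case the necessity of the conditions of
Li and Zhang is a short step from the classical theory of the ratio of maximum to sum~\cite{OBrien,BGT}.

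The main new ingredient here is a lower bound that matches the Gaussian width bound for every nondegenerate
configuration of vectors and every sequence of weights, however unequal. It turns sufficient conditions on the
size of the kernel matrix into exact thresholds. We begin with an example.

\section{Rates and Thresholds for the $t$-Distribution}

Take $n$ iid copies of $Z\sqrt{\nu/\chi^2_\nu}$, where $Z\sim N(0,I_m)$ is independent of $\chi^2_\nu$ and
$m\ge2$. They form an $n\times m$ array whose columns are $m$ uncorrelated data vectors.
Table~\ref{tab:t} gives the order of the expected largest error among the GMM similarities of these vectors.
It also gives the condition on $m=m_n$ that is necessary and sufficient for the largest error to vanish in
probability, both for GMM and for the cosine. All entries are proved in Appendix~\ref{app:t}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
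\toprule
Degrees of freedom & Expected GMM error & GMM consistent iff & Cosine consistent iff\\
\midrule
$0<\nu<1$ & $1$ & never & never\\
$\nu=1$ & $u\log(e/u)$ & $\log m=o(\log^2 n)$ & never\\
$1<\nu<2$ & $\min\{1,\gamma n^{1/\nu-1}\}$ & $\log m=o(n^{2-2/\nu})$ & never\\
$\nu=2$ & $\min\{1,\gamma\sqrt{(\log n)/n}\}$ & $\log m=o(n/\log n)$ & $\log m=o(\log n)$\\
$2<\nu\le\infty$ & $\min\{1,\gamma/\sqrt n\}$ & $\log m=o(n)$ & $\log m=o(n^{1-2/\nu})$\\
\bottomrule
\end{tabular}
\caption{Here $\gamma=\sqrt{\log m}$ and $u=\min\{1,\gamma/\log n\}$. The second column is accurate up to factors
depending only on $\nu$, for all $m,n\ge2$. The case $\nu=\infty$ is Gaussian.}\label{tab:t}
\end{table}

For one pair of Cauchy vectors the expected error has order $\log\log n/\log n$, which accounts for the slow
convergence in the simulations of~\cite{LZ}. Once $\nu>2$, GMM has the same threshold as for Gaussian data,
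whereas the cosine loses a power of $n$ for every finite $\nu$.

\section{Analysis for General Elliptical Distributions}

Let $A$ be a deterministic $m\times d$ matrix with nonzero rows $a_1,\dots,a_m$, where $m,d\ge2$. Let $V$ be
either uniform on the sphere of radius $\sqrt d$ in $\R^d$ or standard Gaussian in $\R^d$, and let $T>0$ be
independent of $V$. With the first choice, $TAV$ is a general elliptical vector, and $m=d=2$ is the model
of~\cite{LZ} up to the scale of $T$. The second choice is convenient for Gaussian scale mixtures such as the
$t$-distribution. Given iid copies $(T_i,V_i)$, the data vectors are
\[
x^{(j)}=\big(T_i\ip{V_i}{a_j}\big)_{i\le n},\qquad j=1,\dots,m .
\]
We write $|\cdot|$ for the Euclidean norm, $\bar a=a/|a|$, and $G$ for a standard Gaussian vector in $\R^d$.
The results use the following quantities.
\begin{itemize}
\item $\Sigma=AA^\top$ is the scatter matrix, with scales $\sigma_j=|a_j|$ and correlations
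$\rho_{jk}=\ip{\bar a_j}{\bar a_k}$.
\item The limiting kernel and the largest error are
\[
f_{jk}=\frac{1-r_{jk}}{1+r_{jk}},\quad\text{where } r_{jk}=\frac{|a_j-a_k|}{|a_j|+|a_k|},
\qquad\text{and}\qquad \Delta_n=\max_{j,k}\big|g_n(x^{(j)},x^{(k)})-f_{jk}\big| .
\]
The number $f_{jk}$ is $f_\infty(\rho_{jk},\sigma_k/\sigma_j)$ of~\cite{LZ}, written without angles.
\item $\gamma=\E\max_j|\ip{G}{\bar a_j}|$ is the Gaussian width. It depends only on $(\rho_{jk})$ and satisfies
$\sqrt{2/\pi}\le\gamma\le\min\{\sqrt{2\log(2m)},\sqrt{\operatorname{rank}\Sigma}\}$. For $\Sigma=I_m$ it has order
$\sqrt{\log m}$.
\item $\lambda_n=(\sum_{i\le n}T_i^2)^{1/2}/\sum_{i\le n}T_i$.
\item For $n\ge2$, $b_n$ is the unique positive solution of $n\,\E\min(T,b)=b$, and
\[
\psi_n(x)=n\,\E\min\Big\{1,\frac{x^2T^2}{b_n^2}\Big\},\qquad
\Gamma_n(x)=\int_0^1\min\{1,\psi_n(x/\eps)\}\,d\eps .
\]
\item For $0<\eta\le1$, we call $\Sigma$ \emph{$\eta$-regular} if $\min_j\sigma_j\ge\eta\max_j\sigma_j$ and
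$|\rho_{jk}|\le1-\eta$ for at least one pair $(j,k)$.
\end{itemize}
Neither part of regularity can be dropped from a lower bound. If all $|\rho_{jk}|=1$ then $\Delta_n=0$, and if
$m=2$ and $\sigma_2/\sigma_1\to0$ with $n$ fixed then $\Delta_n\to0$. A regular matrix may be singular, and all
but one of its correlations are unrestricted.

Our main result gives the size of $\Delta_n$. The symbols $\E_T$ and $\P_T$ denote conditioning on all the $T_i$.

\begin{theorem}\label{thm:rate}\textbf{(Exact Order of the Error)}\quad
There are an absolute constant $C$ and a constant $c>0$ depending only on $\eta$ such that, for all $n,m,d$ and
every law of $T$:
\begin{itemize}
\item For every $\Sigma$ and $t\ge0$,
\[
\E_T\Delta_n\le C\min\{1,\gamma\lambda_n\},\qquad \P_T\big(\Delta_n>C(\gamma+t)\lambda_n\big)\le e^{-t^2}.
\]
\item For every $\eta$-regular $\Sigma$, we have $\E_T\Delta_n\ge c\min\{1,\gamma\lambda_n\}$ and
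\[
\P_T\Big(c\min\{1,\gamma\lambda_n\}\le\Delta_n\le C\min\{1,\gamma\lambda_n\}\Big)\ge1-2e^{-c\gamma^2}.
\]
\item For every $\eta$-regular $\Sigma$ and $n\ge2$,
\[
c\,\Gamma_n(\gamma)\le\E\Delta_n\le C\,\Gamma_n(\gamma).
\]
\end{itemize}
\end{theorem}

Up to constants, then, the geometry of the data affects the error only through $\gamma$, and the tails affect it
only through $\lambda_n$. This settles the question of consistency.

\begin{theorem}\label{thm:cons}\textbf{(Consistency)}\quad
Fix $\eta$. At sample size $n$, let the scatter matrix be $\eta$-regular with Gaussian width $\gamma_n$.
\begin{itemize}
\item Let $m$, $d$, $\Sigma$ and the law of $T$ depend on $n$ in any way. Then $\Delta_n\to0$ in probability if and
only if $\gamma_n\lambda_n\to0$ in probability, and this holds if and only if
\begin{align}\label{eq:iff}
n\,\E\min\{1,\gamma_n^2T^2/b_n^2\}\to0 .
\end{align}
\item Suppose the data are nested: one iid sequence $(T_i,V_i)$ serves for all $n$, and at sample size $n$ we use the
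first $m_n$ members of a fixed sequence $a_1,a_2,\dots$, with $m_n$ nondecreasing. (For Gaussian $V$ we allow
$d=\infty$, with each $a_j$ finitely supported.) Then $\Delta_n\to0$ almost surely if and only if
$\gamma_n\lambda_n\to0$ almost surely. When $\gamma_n\asymp n^{1-1/p}$ with $1\le p<2$, this holds if and only if
$\E T^p<\infty$.
\item In particular, if $\Sigma$ and the law of $T$ are fixed, then $\Delta_n\to0$ in probability if and only if
(\ref{eq:LZ}) holds, and almost surely if and only if $\E T<\infty$.
\end{itemize}
\end{theorem}

The convergence statements of~\cite[Theorem 1]{LZ} are the ``if'' half of the last item with $m=2$. As an example of
the second item, $\lceil\exp(n^\beta)\rceil$ uncorrelated vectors from a Gaussian scale mixture, $0\le\beta<1$, have a
strongly consistent kernel matrix exactly when $\E T^{2/(2-\beta)}<\infty$.

The normal limit has a converse as well. Let $\tilde b_n$ be the positive solution of $n\,\E\min(T^2,b^2)=b^2$.

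\begin{theorem}\label{thm:normal}\textbf{(Asymptotic Normality)}\quad
Let $m=d=2$, let $V$ be uniform on the circle, and fix the law of $T$ and a matrix $\Sigma$ with $|\rho_{12}|<1$. Write
$g_n=g_n(x^{(1)},x^{(2)})$. There are constants $\alpha_n>0$ and $\beta_n$ with $(g_n-\beta_n)/\alpha_n\toD N(0,1)$ if
and only if
\begin{align}\label{eq:DAN}
\lim_{t\to\infty}\frac{t^2\,\P(T>t)}{\E\min(T^2,t^2)}=0 .
\end{align}
In that case $\E T<\infty$, and one can take $\beta_n=f_{12}$ and $\alpha_n=\omega\tilde b_n/(n\E T)$, with
$\omega>0$ given in (\ref{eq:omega}).
\end{theorem}

Sufficiency, with a random normalization, already appears in~\cite[Appendix B]{LZ}. What
Theorem~\ref{thm:normal} adds is that no centering and scaling gives a normal limit for any other radial law.

\section{Estimation of the Correlation Matrix}

When the scales $\sigma_j$ are equal, inverting the limit gives the estimator of~\cite{LZ}. We compare it with the cosine:
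\[
\hat\rho^{\,g}_{jk}=1-2\left(\frac{1-g_n(x^{(j)},x^{(k)})}{1+g_n(x^{(j)},x^{(k)})}\right)^2,
\qquad \hat\rho^{\,c}_{jk}=Cos(x^{(j)},x^{(k)}).
\]
For the cosine, the role of $\lambda_n^2$ is taken by $\Lambda_n=\max_{i\le n}T_i^2/\sum_{i\le n}T_i^2$.

\begin{theorem}\label{thm:cos}\textbf{(GMM and Cosine)}
\begin{itemize}
\item If the scales are equal, Theorem~\ref{thm:rate} holds with $\max_{j,k}|\hat\rho^{\,g}_{jk}-\rho_{jk}|$ in place of
$\Delta_n$.
\item Let $V$ be Gaussian and $\Sigma=I_m$, with $m=m_n\ge2$. Then, with all limits in probability,
\begin{align*}
\max_{j,k}|\hat\rho^{\,g}_{jk}-\rho_{jk}|\to0&\iff\lambda_n^2\log m\to0,\\
\max_{j,k}|\hat\rho^{\,c}_{jk}-\rho_{jk}|\to0&\iff\Lambda_n\log m\to0 .
\end{align*}
\end{itemize}
\end{theorem}

Since $\sum T_i^2\le\max T_i\sum T_i$, we always have $\lambda_n^2\le\Lambda_n$. In the setting of the second item, GMM is
therefore uniformly consistent whenever the cosine is, whatever the law of $T$. For one pair of $t$-distributed vectors,
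Li and Zhang found GMM to be the more accurate estimator for $\nu$ below about $8$. By Table~\ref{tab:t}, its range of
uniform consistency is strictly larger for every $1\le\nu<\infty$.

\section{Concluding Remarks}

In the elliptical model, the largest error of the GMM kernel matrix is governed by the single product
$\gamma\lambda_n$, and the conditions for weak and strong consistency can be read from it. Our lower bounds concern GMM
itself and are not minimax bounds. Estimators built on ranks or angles~\cite{HL,Arch} recover the correlation without
any moment condition. We have not tried to optimize the constants, and the dependence of $c$ on $\eta$ comes from a
compactness argument.

\appendix

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

The letter $C$ denotes absolute constants and $c$ denotes positive constants depending at most on $\eta$. Both may change
from line to line. The $\epsilon_i$ are independent random signs. We use three standard facts.
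\begin{itemize}
\item {\em Symmetrization} \cite[Lemma 6.3]{LT}. For independent centered random vectors $Y_i$ in a normed space,
$\E\|\sum Y_i\|$ and $\E\|\sum\epsilon_iY_i\|$ are within a factor $2$ of each other.
\item {\em Contraction} \cite[Theorems 4.4 and 4.12]{LT}. For fixed vectors $y_i$ and scalars $|t_i|\le t$, we have
$\E\|\sum\epsilon_it_iy_i\|\le t\,\E\|\sum\epsilon_iy_i\|$. For a bounded set $F\subset\R^n$, we have
$\E\sup_{z\in F}\big|\sum\epsilon_i|z_i|\big|\le2\,\E\sup_{z\in F}|\sum\epsilon_iz_i|$.
\item {\em Concentration} \cite[Chapter 5]{BGL}. If $F$ is a $1$-Lipschitz function of $(V_1,\dots,V_n)\in\R^{nd}$, then
$\P(F-\E F>Ct)\le e^{-t^2}$ for $t\ge0$. Indeed, both laws of $V$ satisfy a logarithmic Sobolev inequality with an
absolute constant, and this inequality tensorizes.
\end{itemize}
If $V$ is spherical we can write $G=RV$, where $R=|G|/\sqrt d$ is independent of $V$ and $\E R^4=1+2/d\le2$. For either
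law of $V$, let $\mu=\E|\ip{V}{u}|$ with $|u|=1$. In the spherical case $\mu\,\E R=\sqrt{2/\pi}$ and both factors are at most
$1$. Hence $\mu$ and $\E R$ always lie in $[\sqrt{2/\pi},1]$.

\subsection{Linearization and the upper bound}

Fix $w\in\R^n$ and put $\lambda=|w|$. Let $B$ be the convex hull of $\{\pm\bar a_j\}$, and define
\begin{align*}
W&=\sup_{v\in B}\Big|\sum_iw_i\big(|\ip{V_i}{v}|-\mu|v|\big)\Big|,\\
\varphi_{jk}(x)&=\frac{|\ip{x}{a_j-a_k}|-r_{jk}\big(|\ip{x}{a_j}|+|\ip{x}{a_k}|\big)}{|a_j|+|a_k|},
\qquad D_{jk}=\sum_iw_i\varphi_{jk}(V_i).
\end{align*}
The vector $v=(a_j-a_k)/(|a_j|+|a_k|)$ belongs to $B$ and has norm $r_{jk}\le1$. With $\zeta=|a_j|/(|a_j|+|a_k|)$,
\[
\varphi_{jk}(x)=\big(|\ip{x}{v}|-\mu|v|\big)
-r_{jk}\Big[\zeta\big(|\ip{x}{\bar a_j}|-\mu\big)+(1-\zeta)\big(|\ip{x}{\bar a_k}|-\mu\big)\Big].
\]
Thus $\E\varphi_{jk}(V)=0$, the function $\varphi_{jk}$ is $2$-Lipschitz, and
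\begin{align}\label{eq:DW}
\max_{j,k}|D_{jk}|\le2W .
\end{align}

\begin{lemma}\label{lem:up}
For every $w\in\R^n$, we have $\E W^2\le C\gamma^2\lambda^2$, $\Var W\le C\lambda^2$, and
$\P(W>C(\gamma+t)\lambda)\le e^{-t^2}$ for $t\ge0$.
\end{lemma}

\begin{proof}
As in~\cite[Lemma 2.1]{PV}, symmetrization and contraction give
$\E W\le4\,\E\sup_{v\in B}|\ip{\sum w_iV_i}{v}|$. For Gaussian $V$ the last expectation equals $\gamma\lambda$. For spherical
$V$ it is at most $\gamma\lambda/\E R$, by Jensen's inequality and $\E(G\mid V)=(\E R)V$. Since $B$ lies in the unit ball, $W$ is
$\lambda$-Lipschitz. Concentration and $\gamma\ge\sqrt{2/\pi}$ give the three claims.
\end{proof}

Now condition on the $T_i$ and take $w_i=T_i/\sum_lT_l$, so that $\sum w_i=1$ and $\lambda=\lambda_n$. By (\ref{eq:gmm}),
$g_n(x^{(j)},x^{(k)})=(1-\hat r_{jk})/(1+\hat r_{jk})$, where
$\hat r_{jk}=\|x^{(j)}-x^{(k)}\|_1/(\|x^{(j)}\|_1+\|x^{(k)}\|_1)\in[0,1]$. Therefore
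\begin{align}\label{eq:lin}
g_n(x^{(j)},x^{(k)})-f_{jk}=\frac{-2(\hat r_{jk}-r_{jk})}{(1+\hat r_{jk})(1+r_{jk})},\qquad
\hat r_{jk}-r_{jk}=\frac{D_{jk}}{M_{jk}},
\end{align}
where $M_{jk}=\sum_iw_i\big(\zeta|\ip{V_i}{\bar a_j}|+(1-\zeta)|\ip{V_i}{\bar a_k}|\big)$ is almost surely positive and
$|M_{jk}-\mu|\le W$. If $W\le\mu/2$, then $|\hat r_{jk}-r_{jk}|\le4W/\mu$ by (\ref{eq:DW}). If $W>\mu/2$, the same bound is
trivial. Hence
\begin{align}\label{eq:sand}
\tfrac12\max_{j,k}|\hat r_{jk}-r_{jk}|\le\Delta_n\le\min\{1,8W/\mu\},
\end{align}
and Lemma~\ref{lem:up} proves the first item of the theorem.

\subsection{The lower bound for the linearized error}

Let $\cP=\{(j,k):\rho_{jk}^2\le1-\eta/2\}$ and $S=\max_{(j,k)\in\cP}|D_{jk}|$.

\begin{lemma}\label{lem:low}
If $\Sigma$ is $\eta$-regular and all $w_i>0$, then $\E S\ge c\gamma\lambda$.
\end{lemma}

We compare many rows with one fixed row. Large weights then contribute through the linear growth of $\varphi_{jk}$. Small
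weights contribute through a linear Gaussian process, which we extract by conditioning.

\begin{proof}
In Steps 1--4, $V_i=G_i$ is Gaussian. For a set $K$ of rows, put $\gamma(K)=\E\max_{a\in K}|\ip{G}{\bar a}|$. This is
subadditive under unions.

\medskip\noindent{\em Step 1: choice of the fixed row.}
Take rows $b,b'$ with $|\ip{\bar b}{\bar b'}|\le1-\eta$. Every unit vector $u$ satisfies
$\ip{u}{\bar b}^2+\ip{u}{\bar b'}^2\le2-\eta$, so one of the two terms is at most $1-\eta/2$. After exchanging $b$ and $b'$ if
needed, the set $K_1$ of rows $a$ with $\ip{\bar a}{\bar b}^2\le1-\eta/2$ has $\gamma(K_1)\ge\gamma/2$. For $a\in K_1$, write
$\varphi_a$ and $D_a$ for the function and the sum attached to the pair $(a,b)$. Then $S\ge\max_{a\in K_1}|D_a|$.

Rescale $A$ so that $|b|=1$. Write each $a\in K_1$ as $a=pb+qu_a$, where $q>0$ and $u_a$ is a unit vector orthogonal to $b$. The
point $(p,q)$ lies in the compact set
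\[
\Theta=\Big\{(p,q):\ \eta\le\sqrt{p^2+q^2}\le1/\eta,\ \ q\ge\sqrt{\eta/2}\,\sqrt{p^2+q^2}\Big\}.
\]
Both $|a|=\sqrt{p^2+q^2}$ and $r=\sqrt{(p-1)^2+q^2}/(1+|a|)$ are continuous on $\Theta$, and $0<r<1$ there because $q>0$. So
$c_1=\min_\Theta(1-r)|a|/(1+|a|)$ lies in $(0,1)$ and depends only on $\eta$. Set
\[
L=16/c_1,\qquad I=\{i:\ w_i>L\lambda/\gamma\}.
\]

\medskip\noindent{\em Step 2: the case $\sum_{i\in I}w_i^2\ge\lambda^2/2$.}
The triangle inequality gives $\varphi_a(x)\ge c_1|\ip{x}{\bar a}|-2|\ip{x}{b}|$. The definition of $I$ gives
$\sum_{i\in I}w_i\le\gamma\lambda/L$. The terms with $i\notin I$ are centered and independent of the others, so Jensen's
inequality allows us to drop them:
\begin{align*}
\E S\ge\E\max_{a\in K_1}\sum_{i\in I}w_i\varphi_a(G_i)
&\ge c_1\,\E\max_{a\in K_1}\Big|\Big\langle\sum_{i\in I}w_iG_i,\bar a\Big\rangle\Big|-2\sum_{i\in I}w_i\\
&\ge c_1\Big(\frac1{2\sqrt2}-\frac18\Big)\gamma\lambda .
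\end{align*}
In Steps 3 and 4 we may therefore assume that $\sum_{i\notin I}w_i^2\ge\lambda^2/2$.

\medskip\noindent{\em Step 3: a derivative that does not vanish.}
Decompose $G_i=s_ib+h_i$, where $s_i\sim N(0,1)$ and $h_i$ is an independent standard Gaussian vector in $b^\perp$. Then
$\varphi_a(G_i)=\Phi_{p,q}(s_i,\ip{h_i}{u_a})$, where
\[
\Phi_{p,q}(s,z)=\frac{|(p-1)s+qz|-r|ps+qz|-r|s|}{1+|a|}.
\]
Let $Z\sim N(0,1)$ and $\Psi(x)=\E\sgn(x+Z)$. For $\tau>0$, define
\begin{align*}
\kappa(p,q,s,y,\tau)&=\frac{\partial}{\partial y}\,\E\,\Phi_{p,q}(s,y+\tau Z)\\
&=\frac{q}{1+|a|}\left[\Psi\Big(\frac{(p-1)s+qy}{q\tau}\Big)-r\,\Psi\Big(\frac{ps+qy}{q\tau}\Big)\right].
\end{align*}
This function is jointly continuous. For $y=0$ and $\tau=1$, the bracket tends to $\sgn(p-1)-r\sgn(p)$ as $s\to\infty$, with
$\sgn0=0$. This limit is nonzero for every $p$, since $0<r<1$. So each $(p,q)\in\Theta$ has some $s$ with
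$\kappa(p,q,s,0,1)\ne0$.

By continuity and compactness, there are sets $\Theta_1,\dots,\Theta_\ell$ covering $\Theta$, intervals $J_1,\dots,J_\ell$ of positive
length, and $\delta\in(0,1/2)$, all depending only on $\eta$, such that for each $l$,
\begin{align}\label{eq:kappa}
\kappa\text{ has constant sign and }|\kappa|\ge\delta\ \text{ on }\
\Theta_l\times J_l\times[-\delta,\delta]\times[1-\delta,1].
\end{align}
Choose $l$ so that $K_2=\{a\in K_1:(p,q)\in\Theta_l\}$ satisfies $\gamma(K_2)\ge\gamma/(2\ell)$.

For a standard Gaussian vector $H$ in $b^\perp$, put $\xi=\max_{a\in K_2}|\ip{H}{u_a}|$ and $\gamma'=\E\xi\ge\sqrt{2/\pi}$. From
$|\ip{G}{\bar a}|\le|\ip{G}{b}|+|\ip{G}{u_a}|$ we get $\gamma(K_2)\le2\gamma'$, so $\gamma'\ge\gamma/(4\ell)$. The Gaussian
Poincar\'e inequality gives $\Var\xi\le1$, so $\E\xi^2\le3\gamma'^2$. Consequently,
\begin{align}\label{eq:xi}
\E\,\xi\,1\{\xi\le6\gamma'\}\ge\gamma'-\frac{\E\xi^2}{6\gamma'}\ge\frac{\gamma'}2 .
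\end{align}

\medskip\noindent{\em Step 4: conditioning.}
Write $\mathbf s=(s_1,\dots,s_n)$ and set
\[
\beta=\frac{\delta\gamma}{24\,\ell L\gamma'}\le\delta,\qquad
\theta_i=\frac{\beta w_i}{\lambda}\,1\{i\notin I,\ s_i\in J_l\},\qquad \tau_i=\sqrt{1-\theta_i^2}.
\]
Then $\sum\theta_i^2\le\delta^2$ and $\tau_i\in[1-\delta,1]$. Since $w_i\le L\lambda/\gamma$ for $i\notin I$, we also have
$6\gamma'\theta_i\le\delta$. With one more independent standard Gaussian vector $h_0$ in $b^\perp$, take
\[
H=\sum_i\theta_ih_i+\Big(1-\sum_i\theta_i^2\Big)^{1/2}h_0 .
\]
Given $\mathbf s$, this is a standard Gaussian vector in $b^\perp$, so it is independent of $\mathbf s$. Given $(\mathbf s,H)$, the
variable $\ip{h_i}{u_a}$ is normal with mean $\theta_i\ip{H}{u_a}$ and variance $\tau_i^2$. Therefore
\[
\E(D_a\mid\mathbf s,H)=F_a(\ip{H}{u_a}),\qquad
F_a(t)=\sum_iw_i\,\E_Z\Phi_{p,q}(s_i,\theta_it+\tau_iZ),
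\]
where $\E_Z$ integrates over $Z$ only. The function $F_a$ depends on $\mathbf s$ but not on $H$, and
\[
F_a'(t)=\sum_iw_i\theta_i\,\kappa(p,q,s_i,\theta_it,\tau_i).
\]
For $a\in K_2$ and $|t|\le6\gamma'$, property (\ref{eq:kappa}) applies to every term with $\theta_i\ne0$. These terms have a common
sign, so
\[
|F_a(t)-F_a(-t)|\ge2\delta|t|\sum_iw_i\theta_i .
\]
The pairs $(\mathbf s,H)$ and $(\mathbf s,-H)$ have the same law. Jensen's inequality, the independence of $\mathbf s$ and $H$, and
(\ref{eq:xi}) now give
\begin{align*}
2\,\E S&\ge\E\max_{a\in K_2}\big|F_a(\ip{H}{u_a})-F_a(-\ip{H}{u_a})\big|\\
&\ge2\delta\;\E\big[\xi\,1\{\xi\le6\gamma'\}\big]\;\E\sum_iw_i\theta_i
\ \ge\ \delta\gamma'\beta\,\P(Z\in J_l)\,\frac\lambda2 .
\end{align*}
Since $\gamma'\beta=\delta\gamma/(24\ell L)$, this proves the lemma for Gaussian $V$. Call the resulting constant $c_2$.

\medskip\noindent{\em Step 5: the sphere.}
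Let $V_i$ be spherical and $G_i=R_iV_i$. Write $\varphi=(\varphi_{jk})_{(j,k)\in\cP}$ and let $\|\cdot\|$ be the maximum norm. We have
$\varphi(G_i)=R_i\varphi(V_i)$. By the Gaussian case and symmetrization, for any $t>0$,
\[
\frac{c_2}2\gamma\lambda\le\E\Big\|\sum_i\epsilon_iw_i\min(R_i,t)\,\varphi(V_i)\Big\|
+\E\Big\|\sum_i\epsilon_iw_i(R_i-t)_+\,\varphi(V_i)\Big\| .
\]
The first term is at most $2t\,\E S$, by contraction and symmetrization. For the second, condition on the $\epsilon_i$ and $R_i$, and
apply (\ref{eq:DW}) and Lemma~\ref{lem:up} with the weights $\epsilon_iw_i(R_i-t)_+$. Since
$\E(R-t)_+^2\le\E R^4/t^2\le2/t^2$, this term is at most $C\gamma\lambda/t$. The choice $t=4C/c_2$ yields
$\E S\ge c_2\gamma\lambda/(8t)$.
\end{proof}

\subsection{Return to the ratio}

Again condition on the $T_i$ and take $w_i=T_i/\sum_lT_l$. Let $\cE=\max_{(j,k)\in\cP}|\hat r_{jk}-r_{jk}|$. By (\ref{eq:lin}) and
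$M_{jk}\le1+W$, we have $S\le\cE(1+W)$. Thus $S\le\cE^{1/3}(1+W)^{1/3}(S^2)^{1/3}$. H\"older's inequality, (\ref{eq:DW}) and the two
lemmas give
\begin{align}\label{eq:lowE}
\E_T\cE\ge\frac{(\E_TS)^3}{(1+\E_TW)\,\E_TS^2}\ge\frac{c\gamma\lambda}{1+C\gamma\lambda}\ge c\min\{1,\gamma\lambda\}.
\end{align}
Next, $S$ is $2\lambda$-Lipschitz, so $\P_T(S<\E_TS/2)\le e^{-c\gamma^2}$ by concentration and Lemma~\ref{lem:low}.
Lemma~\ref{lem:up} with $t=\gamma$ gives $\P_T(W>C\gamma\lambda)\le e^{-\gamma^2}$. Outside these two events,
\begin{align}\label{eq:lowP}
\cE\ge\frac{S}{1+W}\ge c\min\{1,\gamma\lambda\}\qquad\text{and}\qquad\Delta_n\le C\min\{1,\gamma\lambda\}.
\end{align}
As $\Delta_n\ge\cE/2$, the second item of the theorem follows.

\subsection{Averaging over the radial variables}

For the third item it suffices to show that
\begin{align}\label{eq:avg}
\E\min\{1,\gamma\lambda_n\}\asymp\Gamma_n(\gamma).
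\end{align}
All constants in this subsection are absolute. Put $Q=(\sum T_i^2)^{1/2}/b_n$, $\bar T=\sum T_i/b_n$ and $v_n=\psi_n(1)$. Then
$\lambda_n=Q/\bar T$, and $v_n\le1$ by the definition of $b_n$.

For iid $Y_i\ge0$ we have $\E\min\{1,\sum Y_i\}\asymp\min\{1,n\E\min(1,Y_1)\}$. This follows from
$\min(1,y)\asymp1-e^{-y}$ for $y\ge0$ and $1-(1-z)^n\asymp\min(1,nz)$ for $0\le z\le1$. Hence
$\E\min\{1,x^2Q^2\}\asymp\min\{1,\psi_n(x)\}$. Also $\int_0^1\min(1,y^2/\eps^2)\,d\eps\asymp\min(1,y)$. By Fubini's theorem and
$\gamma\ge\sqrt{2/\pi}$,
\begin{align}\label{eq:Q}
\E\min\{1,\gamma Q\}\asymp\Gamma_n(\gamma)\ge\min\{1,\psi_n(\gamma)\}\ge\frac2\pi v_n .
\end{align}
The sum $\sum\min(T_i/b_n,1)$ has mean $1$ and variance at most $v_n$. It differs from $\bar T$ with probability at most
$n\P(T>b_n)\le v_n$. So
\begin{align}\label{eq:stable}
\P(|\bar T-1|>\eps)\le(1+\eps^{-2})\,v_n .
\end{align}
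Taking $\eps=1/2$, each of $\E\min\{1,\gamma\lambda_n\}$ and $\E\min\{1,\gamma Q\}$ is at most twice the other plus $5v_n$. In view of
(\ref{eq:Q}), it remains to prove $v_n\le C\,\E\min\{1,\gamma\lambda_n\}$.

Since $\P(T>b_n)\le1/n$, the event $\max_{2\le i\le n}T_i\le b_n$ has probability at least $1/e$. By Markov's inequality,
$\sum_{i=2}^n\min(T_i,b_n)>6b_n$ has probability at most $1/6$. Thus $\P(\sum_{i=2}^nT_i\le6b_n)\ge1/5$, and
\[
\E\lambda_n^2=n\,\E\frac{T_1^2}{(\sum_iT_i)^2}\ge\frac n5\,\E\frac{T^2}{(T+6b_n)^2}\ge\frac{v_n}{245}.
\]
Finally $\min\{1,\gamma\lambda_n\}\ge\sqrt{2/\pi}\,\lambda_n^2$, because $\lambda_n\le1$. This proves (\ref{eq:avg}). \qed

\section{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

We use the following classical result; see~\cite{OBrien} and~\cite[Sections 8.8 and 8.15]{BGT}. For iid positive $T_i$, the ratio
$w_n^*=\max_{i\le n}T_i/\sum_{i\le n}T_i$ tends to $0$ in probability if and only if (\ref{eq:LZ}) holds, and almost surely if and
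only if $\E T<\infty$. The same statements hold for $\lambda_n$, because $(w_n^*)^2\le\lambda_n^2\le w_n^*$. The third item of the
theorem is therefore a consequence of the first two.

\medskip\noindent{\em Convergence in probability.}
Since $0\le\Delta_n\le1$, Theorem~\ref{thm:rate} shows that $\Delta_n\to0$ in probability is equivalent to $\gamma_n\lambda_n\to0$ in
probability, and to $\Gamma_n(\gamma_n)\to0$. For $0<\eps\le1$ we have $\psi_n(x)\le\psi_n(x/\eps)\le\psi_n(x)/\eps^2$. Hence
$\min\{1,\psi_n(x)\}\le\Gamma_n(x)\le2\sqrt{\psi_n(x)}$, which gives the criterion (\ref{eq:iff}).

\medskip\noindent{\em Almost sure convergence.}
If $\Delta_n\to0$ almost surely, then $\E_T\Delta_n\to0$ almost surely by dominated convergence. The lower bound of
Theorem~\ref{thm:rate} then gives $\gamma_n\lambda_n\to0$ almost surely.

Conversely, let $\gamma_n\lambda_n\to0$ almost surely. Then $\lambda_n\to0$ almost surely, so $\E T<\infty$. It follows that, almost surely,
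\[
\frac1n\sum_{i\le n}T_i\to\E T>0\qquad\text{and}\qquad\sum_i\frac{T_i^2}{i^2}<\infty .
\]
The second claim holds because $T_i\le i$ eventually and $\sum_ii^{-2}\,\E T^21\{T\le i\}<\infty$. Fix a realization of the $T_i$ with
these two properties and with $\gamma_n\lambda_n\to0$.

For $N=2^k$, let $B_N$ be the convex hull of $\{\pm\bar a_j:j\le m_N\}$, and set
\[
Y_n=\sup_{v\in B_N}\Big|\sum_{i\le n}T_i\big(|\ip{V_i}{v}|-\mu|v|\big)\Big|,\qquad n\le N .
\]
The number $\mu$ does not depend on $n$ in the nested model, and $(Y_n)_{n\le N}$ is a submartingale under $\P_T$. By
Lemma~\ref{lem:up}, $\E_TY_N\le C\gamma_N\lambda_N\sum_{i\le N}T_i=o(N)$, and the conditional variance of $Y_N$ is at most
$C\sum_{i\le N}T_i^2$. Doob's inequality for the submartingale $(Y_n-\E_TY_N)_+^2$ gives
\[
\P_T\Big(\max_{n\le N}Y_n>\E_TY_N+\eps N\Big)\le\frac{C}{\eps^2N^2}\sum_{i\le N}T_i^2 .
\]
The sum of these bounds over $N=2^k$ is at most $C\eps^{-2}\sum_iT_i^2/i^2<\infty$. By the Borel--Cantelli lemma,
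$\max_{n\le N}Y_n=o(N)$ almost surely. For $N/2<n\le N$, inequality (\ref{eq:sand}) gives
$\Delta_n\le8Y_n/(\mu\sum_{i\le n}T_i)$. Hence $\Delta_n\to0$ almost surely.

Now let $\gamma_n\asymp n^{1-1/p}$. Each of the two conditions to be compared implies $\E T<\infty$, so we may assume this. Then
$\gamma_n\lambda_n\to0$ almost surely if and only if $n^{-2/p}\sum_{i\le n}T_i^2\to0$ almost surely. The Marcinkiewicz--Zygmund strong law
states that, for iid $Y_i\ge0$ and $0<s<1$, $n^{-1/s}\sum_{i\le n}Y_i\to0$ almost surely if and only if $\E Y_1^s<\infty$. We apply it with
$Y_i=T_i^2$ and $s=p/2$. \qed

\section{Proof of Theorem~\ref{thm:normal}}

We drop the subscript $12$ and write $\varphi_i=\varphi(V_i)$. These variables are centered and bounded by $\sqrt2$. They are
nondegenerate, because $\varphi$ is continuous and is negative at the points of the circle orthogonal to $a_1-a_2$. Put
\begin{align}\label{eq:omega}
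\omega=\frac{2(\E\varphi_1^2)^{1/2}}{\mu(1+r)^2}.
\end{align}
If $\lambda_n\to0$ in probability, then $W\to0$ in probability by Lemma~\ref{lem:up}, and (\ref{eq:lin}) becomes
\begin{align}\label{eq:exp}
g_n-f=-\frac{2+o_\P(1)}{\mu(1+r)^2}\cdot\frac{\sum_iT_i\varphi_i}{\sum_iT_i}.
\end{align}
In that case $v_n\to0$ as well, by (\ref{eq:avg}) and (\ref{eq:Q}). By (\ref{eq:stable}),
\begin{align}\label{eq:rs}
b_n^{-1}\sum_{i\le n}T_i\to1\quad\text{in probability.}
\end{align}

\medskip\noindent{\em Sufficiency.}
Condition (\ref{eq:DAN}) is (\ref{eq:LZ}) for $T^2$. It makes $\E\min(T^2,t^2)$ slowly varying, so $\P(T>t)=O(t^{-3/2})$ and
$\E T<\infty$. Apply the result quoted in Appendix~\ref{app:cons}, and then (\ref{eq:rs}), to the variables $T_i^2$. This gives
$\max T_i^2/\sum T_i^2\to0$ and $\sum T_i^2/\tilde b_n^2\to1$ in probability. By Lindeberg's theorem applied conditionally on the $T_i$,
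$\sum T_i\varphi_i/(\sum T_i^2)^{1/2}\toD N(0,\E\varphi_1^2)$. The claim follows from (\ref{eq:exp}) and the law of large numbers.

\medskip\noindent{\em Necessity.}
Suppose that $(g_n-\beta_n)/\alpha_n\toD N(0,1)$. Then $\alpha_n\to0$, because $g_n\in[0,1]$ and the limit has unbounded support.

Given the $T_i$, the sum $D=\sum w_i\varphi_i$ is centered and satisfies $\E_TD^4\le K(\E_TD^2)^2$, with $K$ depending only on $\Sigma$. By
H\"older's inequality, $\E_TD_+=\E_TD_-=\frac12\E_T|D|\ge\frac12(\E_TD^2/K)^{1/2}$. By the Cauchy--Schwarz inequality, $\P_T(D>0)$ and
$\P_T(D<0)$ are both at least $1/(4K)$. By (\ref{eq:lin}), the same is true of $\P(g_n<f)$ and $\P(g_n>f)$. Hence $(f-\beta_n)/\alpha_n$ is
bounded and $(g_n-f)/\alpha_n$ is tight.

In particular $g_n\to f$ in probability, so $\lambda_n\to0$ in probability by Theorem~\ref{thm:cons}. Combining tightness with
(\ref{eq:exp}) and (\ref{eq:rs}), we obtain
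\[
-\frac{2}{\mu(1+r)^2\alpha_nb_n}\sum_{i\le n}T_i\varphi_i+\frac{f-\beta_n}{\alpha_n}\toD N(0,1).
\]
Thus $Y=T_1\varphi_1$ is in the domain of attraction of the normal law. By~\cite[\S35, Theorem 1]{GK}, this is equivalent to
$t^2\P(|Y|>t)/\E Y^21\{|Y|\le t\}\to0$. Choose $\eps\in(0,1)$ with $p_0=\P(|\varphi_1|>\eps)>0$. Then
\[
\P(|Y|>\eps t)\ge p_0\,\P(T>t),\qquad \E Y^21\{|Y|\le\eps t\}\le2\,\E\min(T^2,t^2),
\]
and (\ref{eq:DAN}) follows. \qed

\section{Proof of Theorem~\ref{thm:cos}}

With equal scales, $\rho_{jk}=1-2r_{jk}^2$ and $\hat\rho^{\,g}_{jk}=1-2\hat r_{jk}^2$. Hence
\[
2r_{jk}|\hat r_{jk}-r_{jk}|\le|\hat\rho^{\,g}_{jk}-\rho_{jk}|\le4|\hat r_{jk}-r_{jk}| .
\]
On $\cP$ we have $r_{jk}^2=(1-\rho_{jk})/2\ge\eta/8$. The largest error of $\hat\rho^{\,g}$ therefore lies between $\sqrt{\eta/2}\,\cE$ and
$8\Delta_n$. The first item follows from Theorem~\ref{thm:rate}, (\ref{eq:lowE}) and (\ref{eq:lowP}). Since $I_m$ is $1$-regular and has
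$\gamma^2\asymp\log m$, the criterion for GMM follows too.

For the cosine, write $x^{(j)}_i=T_iG_{ij}$ with iid standard normal $G_{ij}$, and put $z_i=T_i^2/\sum_lT_l^2$. Then
\[
\hat\rho^{\,c}_{jk}=\frac{U_{jk}}{\sqrt{U_{jj}U_{kk}}},\qquad U_{jk}=\sum_iz_iG_{ij}G_{ik},\qquad
\sum_iz_i^2\le\max_iz_i=\Lambda_n .
\]
Bernstein's inequality for subexponential variables and a union bound give, for $0<\eps\le1$,
\[
\P_T\Big(\max_{j,k}|U_{jk}-1\{j=k\}|>\eps\Big)\le2m^2\exp(-c\eps^2/\Lambda_n).
\]
So $\Lambda_n\log m\to0$ in probability is sufficient.

For necessity, condition on the $T_i$ and take $i_0$ with $z_{i_0}=\Lambda_n$. Choose $j\le\lfloor m/2\rfloor$ to maximize $G_{i_0j}$ and
$k>\lfloor m/2\rfloor$ to maximize $G_{i_0k}$. There is an absolute $c_3>0$ such that, with probability at least $c_3$, both maxima exceed
$\sqrt{c_3\log m}$. The variables in the other rows are independent of row $i_0$, and hence of $(j,k)$. Given row $i_0$, the sum
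$\sum_{i\ne i_0}z_iG_{ij}G_{ik}$ is nonnegative with probability at least $1/2$, by symmetry. Each of $\sum_{i\ne i_0}z_iG_{ij}^2$ and
$\sum_{i\ne i_0}z_iG_{ik}^2$ exceeds $8$ with probability at most $1/8$. So, with probability at least $c_3/4$,
\[
\hat\rho^{\,c}_{jk}\ge\prod_{l\in\{j,k\}}\left(\frac{\Lambda_nG_{i_0l}^2}{\Lambda_nG_{i_0l}^2+8}\right)^{1/2}
\ge\frac{c_3\Lambda_n\log m}{c_3\Lambda_n\log m+8}.
\]
Thus $\E\max_{j\ne k}|\hat\rho^{\,c}_{jk}|\ge c\,\E\min\{1,\Lambda_n\log m\}$. As the cosine is bounded, necessity follows. \qed

\section{Proof of the Entries of Table~\ref{tab:t}}\label{app:t}

Here $V$ is Gaussian and $T=\sqrt{\nu/\chi^2_\nu}$, with $T=1$ for $\nu=\infty$. For finite $\nu$, $t^\nu\P(T>t)$ tends to a positive
constant. Implied constants may depend on $\nu$. Put $h(y)=\E\min(1,T^2/y^2)$, so that $nh(\tilde b_n)=1$. For $y\ge\tilde b_2$, integration
of the tail gives
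\[
h(y)\asymp\begin{cases}y^{-\nu},&\nu<2,\\ y^{-2}\log(2+y),&\nu=2,\\ y^{-2},&\nu>2,\end{cases}\qquad
\tilde b_n\asymp\begin{cases}n^{1/\nu},&\nu<2,\\ \sqrt{n\log n},&\nu=2,\\ \sqrt n,&\nu>2,\end{cases}\qquad
b_n\asymp\begin{cases}n^{1/\nu},&\nu<1,\\ n\log n,&\nu=1,\\ n,&\nu>1.\end{cases}
\]
Let $u_n=\gamma\tilde b_n/b_n$, so that $\psi_n(\gamma/\eps)=h(\tilde b_n\eps/u_n)/h(\tilde b_n)$. If $u_n\ge1$, then $\Gamma_n(\gamma)=1$.
If $u_n<1$, then
\[
\Gamma_n(\gamma)=u_n+u_n\int_1^{1/u_n}\frac{h(\tilde b_nx)}{h(\tilde b_n)}\,dx .
\]
For $\nu>1$ the integral is bounded. For $\nu=1$ it has order $\log(1/u_n)$. For $\nu<1$, $u_n$ is bounded away from $0$.
Theorem~\ref{thm:rate} now gives the second column of the table, and the third column follows from it. The same computation applies to every
$\eta$-regular $\Sigma$, with its own width $\gamma$.

For the last column, let $\nu$ be finite. Then $n^{-2/\nu}\max_{i\le n}T_i^2$ converges in law to a Fr\'echet variable. In probability, the sum
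$\sum_{i\le n}T_i^2$ is asymptotic to a positive multiple of $n$ if $\nu>2$, and of $n\log n$ if $\nu=2$. It is $O_\P(n^{2/\nu})$ if $\nu<2$.
In these three cases $\Lambda_n$ has exact order $n^{2/\nu-1}$, $1/\log n$ and $1$ in probability. For $\nu=\infty$ we have $\Lambda_n=1/n$.
Theorem~\ref{thm:cos} completes the proof. \qed

\end{document}
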